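# On testing hidden substitutability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Croitoru and Mehlhorn [3] test in time $O(|U|^2N^2)$ whether a strict preference list of length $N$ over a universe $U$ is substitutable. Matching with contracts needs less. Hatfield and Kominers [7] derive stability from a *substitutable completion* of the list, and strategy-proofness from one that is also *size monotone*. We determine the complexity of both conditions for explicitly given strict lists. The first can be tested in time $O(|U|N^2)$. The second is complete for $\mathrm{NTIME}(n^{O(\log n)})$ under polynomial-time reductions, where $n$ is the input length, even if only three doctors have more than one contract. Hence, without any complexity assumption, it lies neither in NP nor in coNP and has no polynomial-time test.

---

Let $U$ be the finite set of contracts available to a hospital. Each contract belongs to a *doctor*, and a set of contracts is *feasible* if no two of its elements belong to the same doctor. We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A-\{x\}$.

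A *choice function* $g$ selects a subset $g(A)$ from every $A\subseteq U$ and rejects $R_g(A)=A-g(A)$. It is *substitutable* if $A\subseteq B$ implies $R_g(A)\subseteq R_g(B)$. It is *size monotone*, or obeys the law of aggregate demand, if $A\subseteq B$ implies $|g(A)|\le|g(B)|$. It satisfies *outcast*, or irrelevance of rejected contracts, if $g(A)\subseteq B\subseteq A$ implies $g(B)=g(A)$.

The input is a *preference list* $\mathbb Y$ of $N$ distinct feasible sets, ending with $\emptyset$. We write $X\succ Y$ if $X$ is listed before $Y$, and $f(A)$ for the first member contained in $A$. A member that contains an earlier member is never selected, and all such members can be deleted in time $O(|U|N^2)$. We assume that this has been done, i.e., that $\mathbb Y$ is *coherent* [3]. Then $f$ satisfies outcast and its fixed points are the members of $\mathbb Y$. Let $q$ be the size of a largest member and $n$ the length of the input.

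A *completion* of $\mathbb Y$ is a choice function $g$ such that
$$g(A)=f(A)\quad\text{whenever } g(A)\text{ is feasible.}$$
In particular, $g$ and $f$ agree on feasible sets. We call a completion *strong* if it is substitutable and size monotone.

For example [7], let $a,a'$ belong to one doctor and $b$ to another, and let $\mathbb Y=(\{a,b\},\{a'\},\{b\},\{a\},\emptyset)$. The function $f$ is not substitutable, because it rejects $b$ from $\{a',b\}$ and selects it from $\{a,a',b\}$. Putting the infeasible set $\{a,a'\}$ in front of the list yields a strong completion.

Hatfield and Kominers [7] showed that a stable outcome exists if every hospital has a substitutable completion satisfying outcast. If the completions are strong, the cumulative offer mechanism is also strategy-proof for the doctors. Many market designs have been justified by constructing such completions; see [5] for references. Kadam [9] constructs substitutable completions for unilaterally substitutable preferences. Doğan and Erdil [5] characterize completability by the existence of a suitable extension to larger populations of doctors. The algorithms in [6], [1] and [3] test substitutability itself, and we know of no earlier result on the complexity of either completion problem.

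We first give a polynomial-time test for substitutable completions (Corollary 1). We then prove that none exists for strong completions (Theorem 7 and Corollary 2).

The test collects the rejections that no substitutable completion can avoid. Let
$$R(W)=\bigcup\{R_f(B): B\subseteq W,\ B\text{ feasible}\},$$
and let $\langle A\rangle$ be the union of all sets $W$ with $W\subseteq A\cup R(W)$. Since $R$ is monotone, $\langle A\rangle$ is itself such a set. It contains $A$ and grows with $A$. Define
$$f^*(A)=A-R(\langle A\rangle).$$
This is an instance of a known construction: the largest path-independent function below a given choice function [4], or the antimatroid generated by a set of Horn rules [12].

**Lemma 1.** *The function $f^*$ is substitutable and satisfies outcast, and $\langle f^*(A)\rangle=\langle A\rangle$ for all $A$.*

*Proof.* The rejected set $A\cap R(\langle A\rangle)$ grows with $A$. Let $f^*(A)\subseteq B\subseteq A$. Then $\langle A\rangle\subseteq A\cup R(\langle A\rangle)=B\cup R(\langle A\rangle)$, and hence $\langle B\rangle=\langle A\rangle$. Thus $f^*(B)=B-R(\langle A\rangle)=f^*(A)$. $\square$

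A *witness* against completability is a pair of members $X\succ Y$ with $X\subseteq\langle Y\rangle$.

**Theorem 2.** *The following are equivalent: (a) $\mathbb Y$ has a substitutable completion; (b) there is no witness; (c) $f^*$ is a completion of $\mathbb Y$.*

*Proof.* Let $g$ be a substitutable completion, $Y\in\mathbb Y$ and $W=\langle Y\rangle$. Since $g$ agrees with $f$ on feasible sets, $R(W)\subseteq R_g(W)$, and so $g(W)\subseteq Y$. Thus $g(W)$ is feasible and $f(W)=g(W)\subseteq Y\subseteq W$. Outcast gives $f(W)=f(Y)=Y$. No earlier member is therefore contained in $W$, and (b) holds.

Assume (b), and let $Y=f^*(A)$ be feasible. The set $R_f(Y)$ lies in both $Y$ and $R(\langle A\rangle)$, so it is empty and $Y\in\mathbb Y$. By Lemma 1, $Y\subseteq A\subseteq\langle Y\rangle$. As there is no witness, $f(A)=Y$. This proves (c), and (c) implies (a) by Lemma 1. $\square$

In particular, requiring outcast of the completion does not change the problem.

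To find witnesses, call $(Y,x)$ a *rule* if $Y\in\mathbb Y$, $x\notin Y$, $Y+x$ is feasible and $f(Y+x)=Y$. By outcast, $x\in R(W)$ if and only if there is a rule $(Y,x)$ with $Y+x\subseteq W$. Figure 1 shows the algorithm.

```
1. Rules
   take all pairs (Y,x) with Y on the list, x not in Y, Y+x feasible;
   for all X ≻ Y do  if X−Y is a singleton {x} then discard (Y,x);

2. Search for a witness
   for all Y on the list do
       W := U;
       while some x in W−Y has no rule (X,x) with X ⊆ W do  W := W−x;
       if some X ≻ Y is contained in W then return the witness (X,Y);

3. return COMPLETABLE
```
*Figure 1: Testing for a substitutable completion.*

The first phase takes time $O(|U|N^2)$. The while-loop maintains $\langle Y\rangle\subseteq W$ and stops with $W\subseteq Y\cup R(W)$, so it computes $\langle Y\rangle$. As in [12], we keep for each $x$ the number of rules $(X,x)$ with $X\subseteq W$. A member ceases to be a subset of $W$ at most once and then changes at most $|U|$ counters. The loop therefore takes time $O(|U|N)$. It works for any set in place of $Y$.

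**Corollary 1.** *Whether $\mathbb Y$ has a substitutable completion can be decided in time $O(|U|N^2)$. If it has one, then $f^*$ is a substitutable completion satisfying outcast, and each value of $f^*$ can afterwards be computed in time $O(|U|N)$.*

We turn to strong completions and begin with the upper bound. Let $g$ be a substitutable completion and $X$ a feasible subset of some $g(A)$. Then $X=g(X)=f(X)$. Hence
$$\text{every feasible subset of a set selected by } g\text{ is a member of }\mathbb Y.\tag{1}$$
It follows that $2^q\le N$. The next lemma is an analogue of matroid truncation.

**Lemma 3.** *If $\mathbb Y$ has a strong completion, it has one that never selects more than $q+1$ contracts.*

*Proof.* Let $g$ be a strong completion with $m=|g(U)|\ge q+2$, and fix $a\in g(U)$. Set
$$g'(A)=\begin{cases}g(A)&\text{if }|g(A)|<m,\\ g(A+a)-a&\text{if }|g(A)|=m.\end{cases}$$
In the second case $g(A+a)$ has $m$ elements and contains $a$. So $|g'(A)|=\min(|g(A)|,m-1)$, and $g'$ is size monotone. Substitutability of $g$ gives $g'(A)\subseteq g(A)$.

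Let $A\subseteq B$. If $|g(A)|<m$, then $g'(B)\cap A\subseteq g(B)\cap A\subseteq g'(A)$. Otherwise $|g(B)|=m$ as well, and $g'(B)\cap A\subseteq g'(A)$ follows from $A+a\subseteq B+a$. Thus $g'$ is substitutable.

Where $g'$ differs from $g$, it selects $m-1>q$ elements of $g(A)$. This set is infeasible by (1). So $g'$ is a strong completion, and we can repeat the step. $\square$

**Lemma 4.** *The existence of a strong completion can be decided in nondeterministic time $n^{O(\log n)}$. For bounded $q$ the problem is in NP.*

*Proof.* A substitutable and size monotone function satisfies outcast: if $g(A)\subseteq B\subseteq A$, then $g(A)\subseteq g(B)$ and $|g(B)|\le|g(A)|$.

Let $g$ be any substitutable function satisfying outcast. From $g(A\cup B)\subseteq g(A)\cup B\subseteq A\cup B$ we get the familiar identity $g(A\cup B)=g(g(A)\cup B)$. For $X$ in the range of $g$, put $X^+=\{x: g(X+x)=X\}$. By the identity, $g(A)=X$ if and only if $X\subseteq A\subseteq X^+$.

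Suppose that $g(A)=X$ and that $Y\subseteq A$ is another set in the range. Every $y\in Y^+$ satisfies $g(A+y)=g(A\cup g(Y+y))=X$. Hence $Y^+\subseteq X^+$, and the inclusion is proper because $g(Y^+)\neq g(X^+)$. So $g$ is induced by listing its range in order of non-increasing $|X^+|$.

The algorithm rejects if $2^q>N$. Otherwise it guesses a coherent list of sets of size at most $q+1$, feasible or not, ending with $\emptyset$. Let $g$ be the induced function. Corollary 1, applied with a separate doctor for each contract, tests whether $g$ is substitutable. If it is, then $g$ is size monotone exactly when $|g(X+x)|\ge|X|$ for all guessed $X$ and all $x$. It is a completion exactly when $f(X^+)=X$ for all feasible guessed $X$. By Lemma 3 the algorithm is correct, and it takes time $n^{O(q+1)}$. $\square$

For the lower bound, call a map $\Phi$ from sets to sets *tame* if $\Phi(A+x)$ always contains $\Phi(A)$ and has at most one further element. A choice function $g$ is substitutable and size monotone if and only if $R_g$ is tame.

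The idea is as follows. Suppose that offering a set $X$ of $K$ contracts makes the hospital drop $K-1$ fixed contracts and one of three others. Regard this last contract as the colour of $X$. A set of $K+1$ contracts can displace at most $K+1$ contracts, so its $K$-subsets cannot show all three colours. If $X$ is infeasible, the list does not record its colour, and the completion has to choose it. For $K=\Theta(\log n)$ this gives $n^{\Theta(\log n)}$ interdependent choices. We must control them with a list of polynomial length.

Let $V$ be a set of contracts belonging to three doctors. A *product* is a family
$$\mathcal P=\{S_1\cup\dots\cup S_m: S_i\in\mathcal P_i\}.$$
Here each *factor* $\mathcal P_i$ is an explicitly listed nonempty family of feasible subsets of $V$ of a common size $d_i\geq1$, and sets from different factors are disjoint.

A *colouring instance* consists of $V$, an integer $K\ge4$, and $M\ge1$ *constraints* $(\mathcal P,c)$. In each constraint, $\mathcal P$ is a product of $K$-sets with at least one factor of singletons, and $c\in\{0,1,2\}$ is a colour forbidden for its members. These members are called *constrained*. A colouring of some of the $K$-subsets of $V$ with $0,1,2$ is *good* if it respects the constraints and no $(K+1)$-set has subsets of all three colours.

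**Lemma 5.** *From a colouring instance one can compute, in time polynomial in $|V|$, $M$ and $2^K$, a list $\mathbb Y$ with the following properties.*

*(i) If there is a good colouring of all $K$-sets, then $\mathbb Y$ has a strong completion.*

*(ii) If $\mathbb Y$ has a strong completion, then there is a good colouring of the constrained sets.*

*(iii) At most three doctors have more than one contract.*

*Proof.* For each constraint $(\mathcal P,c)$, delete a factor of singletons to obtain a product $\mathcal P'$ of $(K-1)$-sets, and add the auxiliary constraints $(\mathcal P',0)$, $(\mathcal P',1)$ and $(\mathcal P',2)$. We index the resulting $4M$ constraints by $w$.

*The contracts.* Let $L=16K+8\lceil\ln(4M)\rceil$. By Hoeffding's inequality, a Hamming ball of radius $L/4$ in $\{0,1\}^L$ has at most $e^{-L/8}2^L$ points. A greedy search therefore finds $4M$ words of pairwise distance at least $4K$. Regard them as $L$-subsets $Z_w$ of $Z=\{1,\dots,L\}\times\{0,1\}$. Then
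$$|Z_w\cap Z_{w'}|\le L-4K\quad\text{for }w\ne w'.\tag{2}$$
Take further disjoint ordered sets $D,E,T,F$ of sizes $K+2$, $K-1$, $K+1$ and $L-K-1$, respectively. Put
$$V^+=D\cup V,\qquad O_0=E\cup\{0,1,2\},\qquad O_1=O_0\cup T,\qquad O=O_1\cup F,$$
and $U=V^+\cup Z\cup O$. Every contract outside $V$ gets a doctor of its own, which gives (iii).

For an ordered set $P$, let $\mathrm{first}_j(P)$ consist of its first $j$ elements, or of all of them if $j>|P|$. For $S\subseteq P$ let
$$S\oplus_P j=S\cup\mathrm{first}_j(P-S).$$
This set grows with $S$ and with $j$, and it has $\min(|S|+j,|P|)$ elements.

Suppose for the moment that $\gamma$ is a good colouring of all $K$-subsets of $V$. In four steps we build a tame map $\Phi$ from subsets of $V^+\cup Z$ to subsets of $O$. It specifies which contracts of $O$ are displaced.

*Step 1: encoding the colouring.* Give colour $0$ to all $K$-subsets of $V^+$ that meet $D$. A $(K+1)$-set meeting $D$ has at most one $K$-subset avoiding $D$, so it shows at most two colours. For $A\subseteq V^+$ define
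$$\rho(A)=\begin{cases}\mathrm{first}_{|A|}(E)&\text{if }|A|<K,\\ E+\gamma(A)&\text{if }|A|=K,\\ E\cup\Gamma(A)&\text{if }|A|=K+1,\\ O_0&\text{if }|A|\ge K+2.\end{cases}$$
Here $\Gamma(A)$ is the set of colours of the $K$-subsets of $A$, with the smallest missing colour added if only one occurs. The map $\rho$ is monotone, and $|\rho(A)|=\min(|A|,K+2)$.

*Step 2: a map for each constraint.* Let constraint $w$ be $(\mathcal P,c)$. Fix disjoint sets $T_i\subseteq T$ with $|T_i|=d_i$, one for each factor. Put
$$\mu_i(A)=\max_{S\in\mathcal P_i}|A\cap S|,\qquad \varepsilon(A)=|A|-\sum_i\mu_i(A).$$
Adding an element to $A$ increases one of these numbers by one and leaves the others unchanged. In this step and the next, order $O_1$ so that $O_0-c$ comes first, then $c$, then $T$. Define
$$\lambda_w(A)=(O_0-c)\ \cup\ \Big(\big(\textstyle\bigcup_i\mathrm{first}_{\mu_i(A)}(T_i)\big)\oplus_{T+c}\varepsilon(A)\Big).$$
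This map is monotone, and $|\lambda_w(A)|=|\rho(A)|+K+1$.

Moreover, $\rho(A)\subseteq\lambda_w(A)$. Indeed, if $c\notin\lambda_w(A)$, then $\varepsilon(A)=0$ and $A$ lies in a member of $\mathcal P$. Then either $|A|<K$ or $c$ is forbidden for $A$, and in both cases $c\notin\rho(A)$.

*Step 3: moving from $\rho$ to $\lambda_w$.* For $0\le j\le K+1$ let
$$\rho_{w,j}(A)=\rho(A)\cup\mathrm{first}_j\big(\lambda_w(A)-\rho(A)\big).$$
Then $\rho_{w,0}=\rho$ and $\rho_{w,K+1}=\lambda_w$, and increasing $j$ by one adds one element.

We claim that $\rho_{w,j}$ is tame. It is constant on the sets of size at least $K+2$. When an element is added to a smaller set $A$, the set $\rho(A)$ gains some $y\in O_0$ and $\lambda_w(A)$ gains some $x\in T+c$. Their difference changes by inserting $x$ and then deleting $y$. Since $y$ does not come after $x$, no surviving element of the difference moves to a later position. Hence $\rho_{w,j}(A)$ loses nothing, and its size grows by one.

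*Step 4: combining the constraints.* For $J\subseteq Z$ let $\nu=\max_w|J\cap Z_w|$, let $w$ attain this maximum, and put $j=\max(0,\nu-|F|)$. Using one fixed order of $O_1$, define
$$\Phi(A\cup J)=\mathrm{first}_\nu(F)\ \cup\ \big(\rho_{w,j}(A)\oplus_{O_1}(|J|-\nu)\big).$$
The choice of $w$ does not matter. This is clear if $j=0$. If $j>0$, then $\nu\ge L-K$. If in addition two indices attain the maximum, (2) gives
$$|J|-\nu\ \ge\ \nu-(L-4K)\ \ge\ 3K\ \ge\ |O_1|,$$
and the second term of $\Phi$ is all of $O_1$.

By Step 3, adding an element to $A$ only enlarges $\Phi(A\cup J)$, and by at most one element. Now add an element to $J$. If $\nu$ stays the same, an old maximizer remains a maximizer, and only $|J|-\nu$ grows, by one. If $\nu$ grows, a new maximizer was also an old one, and $|J|-\nu$ is unchanged. Then either one element of $F$ is added or $j$ grows by one. Thus $\Phi$ is tame.

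*The list.* A feasible set $A\subseteq V^+$ has at most three elements in $V$, so all its $K$-subsets meet $D$. Hence $\rho(A)=\mathrm{first}_{|A|}(O_0)$ for the order $E,0,1,2$. On feasible sets, the formulas for $\Phi$ therefore do not involve $\gamma$. We use them to define $\Phi$ on feasible sets whether or not a good colouring exists.

Call $S\subseteq U$ *admissible* if $|S\cap V^+|\le K+2$ and $S\cap\Phi(S-O)=\emptyset$. Order $U$ in the blocks $D,V,Z,O$. Order its subsets lexicographically: $S$ precedes $S'$ if the first element of their symmetric difference lies in $S$. Let $\mathbb Y$ consist of the feasible admissible sets in this order. The list is coherent and ends with $\emptyset$. There are at most $(|V|+1)^3\,2^{O(L)}$ feasible sets, and $L=O(K+\log M)$. The time bound follows.

*Proof of (i).* Given $\gamma$, let $g$ reject from $A\subseteq U$ the set $A\cap\Phi(A-O)$ and all but the first $K+2$ elements of $A\cap V^+$. Both parts grow with $A$, each by at most one element at a time. The second part grows only when an element of $V^+$ is added to a set that already has at least $K+2$ of them. In that case $\Phi$ does not change. So $R_g$ is tame.

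For the same reason, $\Phi(g(A)-O)=\Phi(A-O)$. Hence $g(A)$ is the lexicographically first admissible subset of $A$. If it is feasible, it is also the first feasible one, and so it equals $f(A)$.

*Proof of (ii).* Let $g$ be any strong completion, and put $r(A)=R_g(A\cup O)$ for $A\subseteq V^+\cup Z$. The map $r$ is tame. If $A$ is feasible and $|A\cap V^+|\le K+2$, then $r(A)=R_f(A\cup O)=\Phi(A)$. In particular $r(\emptyset)=\emptyset$, and so $|r(A)|\le|A|$ for all $A$.

We have $r(D)=O_0$ and $R_g(D+v)=R_f(D+v)=\{v\}$ for every $v\in V$. Thus $r(V^+)$ contains $V\cup O_0$. This set has $|V^+|$ elements, and therefore
$$r(V^+)=V\cup O_0.\tag{3}$$

Let constraint $w$ be $(\mathcal P,c)$, and let $X=S_1\cup\dots\cup S_m\in\mathcal P$. Each $S_i\cup Z_w$ is feasible, and
$$r(S_i\cup Z_w)=F\cup\lambda_w(S_i)=F\cup(O_0-c)\cup T_i.$$
The union of these sets has $L+|X|=|X\cup Z_w|$ elements, so it equals $r(X\cup Z_w)$. In particular, $c\notin r(X)$. Removing $Z_w$ loses at most $L$ elements of the image. Together with (3), this gives
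$$|r(X)|=|X|\quad\text{and}\quad r(X)\subseteq O_0-c.\tag{4}$$

Now let $X$ be a constrained $K$-set. It contains a member $X'$ of an auxiliary product, and (4) for the three colours gives $r(X')=E$. So $r(X)=E+\gamma(X)$ for a colour $\gamma(X)$ that is not forbidden for $X$. If a $(K+1)$-set $A$ had constrained subsets of all three colours, then $|r(A)|\ge K+2$, which is impossible. $\square$

It remains to express computations by colourings. We use a variant of dependency-quantified Boolean formulas [10]. A *guarded formula* has a finite alphabet $\Sigma$ and a dimension $k\ge0$. The elements of $\Sigma^k$ are called *addresses*. Each variable $p$ comes with a set $I_p\subseteq\{1,\dots,k\}$. Each clause has the form
$$p_1=c_1\ \vee\ p_2=c_2\ \vee\ p_3=c_3\qquad(c_j\in\{0,1\}),$$
with repetitions allowed, and comes with a nonempty *guard* $G_1\times\dots\times G_k\subseteq\Sigma^k$. A *solution* assigns to each variable a function $p:\Sigma^k\to\{0,1\}$, depending only on the coordinates in $I_p$, such that every clause holds at every address in its guard.

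**Lemma 6.** *From a guarded formula one can compute a colouring instance with $K=3k+6$, in time polynomial in $k$, $|\Sigma|$ and the numbers of variables and clauses, with the following properties.*

*(i) If the formula has a solution, then there is a good colouring of all $K$-sets.*

*(ii) If there is a good colouring of the constrained sets, then the formula has a solution.*

*Proof.* The set $V$ contains an *address element* $(i,\sigma,t)$ for all $1\le i\le k$, $\sigma\in\Sigma$ and $t\in\{1,2,3\}$. This element belongs to doctor $t$. The remaining elements belong to doctor 1. They are $s,s',y_1,y_2,y_3,y_4$, two *tags* $h_p,h'_p$ for each variable, and two elements $a,b$ for each clause.

We write $S[u\to v]$ for $S-u+v$. For an address $\alpha$ let
$$\hat\alpha=\{(i,\alpha_i,t):1\le i\le k,\ 1\le t\le3\},\qquad Q_\alpha=\hat\alpha\cup\{s,s',y_1,y_2,y_3,y_4\}.$$
A *$p$-carrier* consists of $h_p,h'_p,y_1,\dots,y_4$ and one element $(i,\sigma_{it},t)$ for each pair $(i,t)$, where $\sigma_{i1}=\sigma_{i2}=\sigma_{i3}$ for all $i\in I_p$. For a clause and an address $\alpha$ in its guard, put
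$$Q=Q_\alpha,\quad Q^1=Q[y_1\to a],\quad Q'=Q[y_2\to a],\quad Q^2=Q'[y_3\to b],\quad Q^3=Q[y_4\to b].$$

The constraints are given in the following table. The last four rows apply to every clause and every address in its guard.

| Sets | Allowed colours |
|---|---|
| all $Q_\alpha$ and all carriers | $2$ |
| $S[u\to s']$, for all carriers $S$ and $u\in S$ | $0,1$ |
| $Q_\alpha[u\to h_p]$, for all $\alpha$, $p$ and $u\in\{s,y_1,y_2,y_4\}$ | $0,1$ |
| $Q[y_2\to b]$ and $Q'[y_3\to h_{p_2}]$ | $0,1$ |
| $Q^1$ and $Q^3$ | $0,2$ |
| $Q'$ and $Q^2$ | $1,2$ |
| the *test sets* $Q^j[s\to h_{p_j}]$, $j=1,2,3$ | $c_j$ |

Each row is a union of polynomially many products. The elements of a coordinate that must share their symbol form one factor, and every other position is a factor of singletons.

*Proof of (ii).* Let $S$ have colour 2 and let $e\notin S$. The colours 0 and 1 cannot both occur on subsets of $S+e$. If one of them occurs, call it the *value of $e$ at $S$*. Values can be transported:

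$(\ast)$ If $S$ and $S[u\to v]$ have colour 2, $e\notin S+v$, and $S[u\to e]$ has colour 0 or 1, then this colour is the value of $e$ at both $S$ and $S[u\to v]$.

This holds because $S[u\to e]$ lies in both $S+e$ and $S[u\to v]+e$.

Let $p(\alpha)$ be the colour of $Q_\alpha[s\to h_p]$. It is the value of $h_p$ at $Q_\alpha$, and also the value of $s'$ at the $p$-carrier containing $\hat\alpha$. If two addresses agree on $I_p$, their $p$-carriers are joined by a sequence of $p$-carriers in which one element changes at a time. By $(\ast)$, the function $p$ depends only on the coordinates in $I_p$.

Consider a clause and an address $\alpha$ in its guard. We claim that some $Q^j$ has colour 2. If $Q^1$ and $Q^3$ do not, they have colour 0, so $a$ and $b$ both have value 0 at $Q$. Then $Q'\subseteq Q+a$ cannot have colour 1, and it has colour 2. By $(\ast)$, $b$ has value 0 at $Q'$. Hence $Q^2\subseteq Q'+b$ has colour 2.

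Let $Q^j$ have colour 2, with $Q'$ also of colour 2 if $j=2$. Applying $(\ast)$ once, or twice through $Q'$, shows that $h_{p_j}$ has value $p_j(\alpha)$ at $Q^j$. The test set shows that this value is $c_j$. So the clause holds.

*Proof of (i).* Fix a solution. For each address $\alpha$ we distribute the $y_i$ and the clause elements over four classes $P_1(\alpha),\dots,P_4(\alpha)$. Put $y_i$ into class $i$. For each clause choose $j$ with $p_j(\alpha)=c_j$, or any $j$ if $\alpha$ is outside the guard. Put its elements $(a,b)$ into the classes $(1,3)$, $(2,3)$ or $(2,4)$, according as $j=1$, $2$ or $3$.

An *$\alpha$-transversal* consists of $\hat\alpha$, $s$, $s'$ and one element from each class. Among $Q^1,Q^2,Q^3$, exactly the one with the chosen index is a transversal.

Assign an address to every $K$-set by taking, in each coordinate, a symbol that occurs most often in the set. Break ties by a fixed order of $\Sigma$. If a coordinate is represented by exactly three elements, all with the same symbol, then exchanging one element of the set does not change this coordinate of its address. Colour a $K$-set with address $\alpha$ by the first rule that applies.

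1. Transversals and carriers get colour 2.
2. Test sets get their prescribed colour.
3. A set containing tags of exactly one variable $p$ gets colour $p(\alpha)$.
4. A set without tags that has two elements in $P_1(\alpha)$ or two in $P_4(\alpha)$ gets colour 1.
5. All other sets get colour 0.

Rule 2 is unambiguous, since a test set determines its clause and its index $j$. The constraints are respected. Indeed, no set restricted to $0,1$ is a transversal or a carrier. If $Q^1$ or $Q^3$ is not a transversal, it repeats only class 2 or class 3 and has colour 0. If $Q'$ or $Q^2$ is not a transversal, it repeats class 1 or class 4 and has colour 1.

Finally, let $S$ have colour 2 and let $e\notin S$. We show that the sets $S[u\to e]$, $u\in S$, whose colour is not 2 all have the same colour.

First let $S$ be an $\alpha$-transversal. All these sets then have address $\alpha$.

- If $e$ is an address element, they have no tags and repeat no class. They have colour 0.
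- If $e\in P_i(\alpha)$, they have no tags and repeat exactly class $i$. Their colour depends only on $i$.
- If $e$ is a tag of $p$, those that are not test sets have colour $p(\alpha)$. A test set does not contain $s$, so it can occur only if $u=s$, $S=Q^j$ and $p=p_j$ for some clause whose guard contains $\alpha$. Since $Q^j$ is then a transversal, $j$ is the chosen index and $c_j=p(\alpha)$.

Now let $S$ be a $p$-carrier with address $\alpha$. None of the sets is a test set, because a test set contains $s'$ and a clause element, and both lie outside $S$. If $e$ is a tag of another variable, all the sets contain tags of two variables and have colour 0. Otherwise they contain tags of $p$ only, and their addresses agree with $\alpha$ on $I_p$. They then have colour $p(\alpha)$. $\square$

**Theorem 7.** *Deciding whether a strict preference list has a substitutable and size monotone completion is complete for $\mathrm{NTIME}(n^{O(\log n)})$ under polynomial-time many-one reductions. This holds even if at most three doctors have more than one contract.*

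*Proof.* Membership is Lemma 4. For hardness, fix a language in the class and an input of length $n\geq2$. We use the succinct form of the Cook–Levin theorem, as in [2]. The computation tableau gives a 3-CNF formula $\varphi$ that is satisfiable if and only if the input is in the language. Its variables are indexed by bit strings of length $m=O(\log^2n)$. In time polynomial in $n$ one can construct a circuit that decides, from three indices and three signs, whether the corresponding clause occurs in $\varphi$.

Let $\ell=\lceil\log_2n\rceil$ and $\Sigma=\{0,1\}^\ell$. Pad $m$ to a multiple of $\ell$ and put $k=3m/\ell=O(\log n)$. An address is then a triple $(u_1,u_2,u_3)$ of indices. Introduce variables $p_1,p_2,p_3$, where $p_j$ may depend only on $u_j$. A circuit of polynomial size checks the following two conditions, given the bits of an address and the three values:

- every clause of $\varphi$ on $(u_1,u_2,u_3)$ is satisfied by $(p_1,p_2,p_3)$;
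- if $u_1=u_2=u_3$, then $p_1=p_2=p_3$.

They hold at all addresses exactly when $p_1,p_2,p_3$ are one and the same satisfying assignment of $\varphi$.

Introduce a further variable, which may depend on all coordinates, for each address bit and each gate. Fix each bit variable by two unit clauses, guarded by the addresses at which this bit is 0 and 1, respectively. The usual clauses, guarded by $\Sigma^k$, describe the gates and require the output to be 1. This guarded formula has polynomial size, and it has a solution if and only if $\varphi$ is satisfiable.

Apply Lemma 6 and then Lemma 5. Since $K=O(\log n)$, this takes polynomial time. By the two parts (i), a solution gives a strong completion. By the two parts (ii), a strong completion gives a solution. $\square$

**Corollary 2.** *There is a $\delta>0$ such that no algorithm, deterministic or nondeterministic, decides the existence of a strong completion in time $O(n^{\delta\log n})$. The problem is neither in NP nor in coNP.*

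*Proof.* By the nondeterministic time hierarchy theorem [11], some language in $\mathrm{NTIME}(n^{O(\log n)})$ is not in $\mathrm{NTIME}(n^{\log n})$. It reduces to our problem in time $O(n^c)$ for some $c\geq1$, so any positive $\delta<1/c^2$ will do. In particular, the problem is not in NP. It is NP-hard, so membership in coNP would give $\mathrm{NP}=\mathrm{coNP}$ and put it into NP. $\square$

**Corollary 3.** *For lists with at most 67 doctors, the existence of a strong completion is NP-complete.*

*Proof.* Here $q\le67$, so Lemma 4 gives membership. An ordinary 3-CNF formula is a guarded formula with $k=0$, and Lemma 6 turns it into an instance with $K=6$. The proof of Lemma 5(i) and (ii) needs only that the $Z_w$ are feasible $L$-sets satisfying (2). Take $L=4K$, make the $Z_w$ pairwise disjoint, and let their $i$-th elements share a doctor, for each $i$. There are then at most $3+|D|+L+|O|=67$ doctors. So the number of feasible sets is polynomial, and the list is computed in polynomial time. $\square$

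**Remarks.** When every contract has its own doctor, $f$ is its only completion, and Corollary 1 tests ordinary substitutability. Allowing completions thus costs nothing over the bound in [3].

By Corollary 2, Theorem 2 has no counterpart for strong completions: neither their existence nor their non-existence can always be certified in time polynomial in the size of the list. This is so although the list already spells out every subset of every member. The lower bound concerns the sufficient condition of [7]. It makes no claim about the weaker conditions in [8], which characterize when a stable and strategy-proof mechanism is guaranteed.

Our hard instances give some doctors many contracts. If each doctor has at most $t$ contracts, then by (1) every set selected by a substitutable completion is a union of $t$ members of $\mathbb Y$. The list guessed in Lemma 4 then needs at most $N^t$ members, and the problem is in NP for fixed $t$. We do not know whether it is NP-hard for $t=2$.
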